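# The Price of Generalizing Crowd Labels: An Exact Budget–Load Exponent for Non-Adaptive Metric Learning with Many Balanced Clusters

Claude

*Autonomous unpublished manuscript*

## Abstract

Semi-crowdsourced clustering learns a distance metric from noisy pairwise annotations and uses it to cluster objects that were never annotated. Yi et al. denoise the annotations before learning the metric, which requires each annotated object to appear in many pairs. We determine how much any such denoising can save. There are $r\to\infty$ equally likely clusters, and each pair is annotated at most once, independently, through a fixed known noisy channel with divergence $D$. The smoothing parameter $\lambda$ and the dimension $d$ satisfy $r\le 1/\lambda\le d\le r^{O(1)}$. The goal is to estimate the smoothed metric to a slowly vanishing fraction of the trivial error. If the pairs are chosen in advance and no object is in more than $\alpha r\ln r$ of them, then $r^{1+J(\alpha)+o(1)}/\lambda$ pairs are necessary and sufficient. The function $J$ is an explicit truncated Poisson rate function. It equals $1$ up to a first threshold and falls continuously to $0$ at $\alpha=2/D$. The lower bound holds for every annotation graph, and disjoint fully annotated batches attain it. Adaptive procedures still need order $r^2/\lambda$ pairs if no object is used more than $r^{1-\gamma}$ times, for fixed $\gamma>0$.

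## 1 Introduction

Crowdclustering [8, 13] groups objects according to similarities supplied by human workers. Since a large collection cannot be annotated in full, Yi, Jin, Jain, Jain and Yang [14] introduced *semi-crowdsourced clustering*. Their algorithm filters the annotations of $n$ sampled objects, completes the resulting similarity matrix, and regresses it on the object features. The output estimates an ideal smoothed metric $M_s$. When the completion step is exact, they bound the spectral-norm error by $O(\ln n/(\lambda^2\sqrt n))$, where $\lambda$ is the smoothing parameter.

This guarantee counts objects and starts from a perfectly repaired matrix. It does not say whether the repair is worth the annotations it consumes. Denoising exploits transitivity, so it needs many pairs on the same objects. One could instead spend every annotation on two fresh objects and regress on the raw answers.

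We study this choice through two quantities. The **budget** of a procedure is the number of annotated pairs. Its **load** is the largest number of these pairs containing one object. We assume $r$ equally likely clusters, a fixed known channel with independent errors, and $r\le1/\lambda\le d\le r^{O(1)}$. The zero matrix estimates $M_s$ with error at most $1/(r\lambda)$, and we ask for a slowly vanishing fraction of this error. The bound of [14] reaches that level only when $n$ exceeds order $r^2/\lambda^2$.

For non-adaptive procedures with load $\alpha r\ln r$, we find the exact exponent of the optimal budget. There are two thresholds $0<\alpha_1<\alpha_2$, which depend only on the channel.

(i) For $\alpha\le\alpha_1$, the budget is $r^{2+o(1)}/\lambda$. Regression on disjoint pairs attains it, so no denoising method improves the exponent.

(ii) For $\alpha_1<\alpha<\alpha_2$, the exponent falls continuously from $2$ to $1$. It is attained by a rule that discards all but a polynomially small fraction of the annotated objects.

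(iii) For $\alpha\ge\alpha_2$, the budget is $r^{1+o(1)}/\lambda$. Neither a larger load nor adaptivity improves this exponent.

The middle regime comes from rare events. In a batch of $\alpha r\ln r$ objects, a typical cluster is too small to stand out from the noise, but a few clusters are large enough by chance. Our main lower bound shows that no arrangement of pairs does better than collecting these clusters.

Section 2 gives the model, the algorithm and the main theorem, and Section 3 presents the lower bounds. Related work and limitations are discussed in Section 4. All proofs are in the supplementary material that follows the references.

## 2 Semi-Crowdsourced Clustering with Bounded Load

We begin with the estimation problem, and then give an algorithm whose budget has the optimal exponent.

### 2.1 Problem Definition and Framework

The objects $(x_u,y_u)$, $u=1,2,\dots$, are independent and identically distributed. The feature vector $x\in\mathbb R^d$ satisfies $\|x\|\le1$, and the hidden label $y$ is uniform on $\{1,\dots,r\}$. The joint law is otherwise arbitrary, and we call such laws *balanced*. Two objects with the same label are *mates*. For matrices, $\|\cdot\|$ is the spectral norm.

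Let $C_X=\mathrm E[xx^\top]$, and let $B$ have columns $\mathrm E[x\mathbf 1\{y=a\}]$. The target defined in [14] is
$$M_s=(C_X+\lambda I)^{-1}BB^\top(C_X+\lambda I)^{-1}.$$
Put $W=(C_X+\lambda I)^{-1/2}$, $z=Wx$ and $K=\mathrm E[\mathbf 1\{y_1=y_2\}z_1z_2^\top]$. Then
$$M_s=WKW,\qquad \|W\|^2\le1/\lambda,\qquad \|z\|^2\le1/\lambda,\qquad \mathrm E[zz^\top]\preceq I.\tag{1}$$
For a unit vector $v$, Cauchy–Schwarz gives $v^\top Kv=\sum_a(\mathrm E[v^\top z\,\mathbf 1\{y=a\}])^2\le1/r$. Hence $\|M_s\|\le1/(r\lambda)$.

Each pair can be asked once. Its answer lies in a finite set, and may for example be the list of votes of five workers. Given all features and labels, the answers are independent, with law $P_1$ for mates and $P_0$ otherwise. The laws $P_0\ne P_1$ are fixed and have full support. Write
$$\ell=\ln(P_1/P_0),\qquad L=\max|\ell|,\qquad D=\mathrm E_{P_1}\ell=\mathrm{KL}(P_1\|P_0),$$
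and let $\ell_{uv}$ be the value of $\ell$ at the answer for the pair $uv$.

The learner knows $r,\lambda,P_0,P_1$. It also knows the law of $x$ and sees all features, which models a very large unannotated collection. A procedure is *non-adaptive* if its pairs depend only on the features and on private randomness. An *adaptive* procedure may also use earlier answers.

Let $m^*(\Delta)$ be the smallest budget of a non-adaptive procedure of load at most $\Delta$ that achieves
$$\|\widehat M-M_s\|\le\frac{\varepsilon}{r\lambda}\tag{2}$$
with probability at least $2/3$ under every balanced law. Define $m^*_{\rm ad}(\Delta)$ in the same way for adaptive procedures. Throughout, $h\ge1$ is fixed and
$$r\to\infty,\qquad r\le1/\lambda\le d\le r^h,\qquad \varepsilon\to0,\qquad \ln(1/\varepsilon)=o(\ln r).\tag{3}$$

### 2.2 Learning a Distance Metric from Rare Dense Groups

The algorithm has a batching step, a filtering step and a regression step.

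**Batching step.** Take $T$ disjoint batches of $b$ objects, without looking at the features, and ask all pairs inside each batch. The load is $b-1$.

**Filtering step.** In each batch, select a family of disjoint sets of size $k$ by one of two rules.

- *Raw rule.* Take $b=k=2$, and select the pair if $\ell_{uv}>0$.
- *Dense rule.* Take $b=\lfloor\alpha'r\ln r\rfloor$ and $k=\lceil\kappa\ln r\rceil$, with constants $0<\alpha'<2/D<\kappa$. Call a $k$-set *dense* if the sum of $\ell_{uv}$ over its pairs is at least $k\ln b$. Scan the $k$-sets in uniformly random order, and select each dense set that is disjoint from those already selected.

Let $F_{uv}$ indicate that $u$ and $v$ lie in the same selected set. The labels are uniform and both rules are symmetric. Therefore $\mathrm E[F_{uv}\mid y_u,y_v]$ takes one value $f_1$ for mates and one value $f_0$ otherwise. These values depend only on known parameters.

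**Regression step.** For each batch form $Y=\sum_{u\ne v}F_{uv}z_uz_v^\top$, and let $\overline Y$ be the average over the batches. With $\bar z=\mathrm Ez$ and $w=b(b-1)(f_1-f_0)$, output
$$\widehat M=W\widehat KW,\qquad \widehat K=\frac{\overline Y-b(b-1)f_0\,\bar z\bar z^\top}{w}.\tag{4}$$

To state the guarantee, define
$$\Lambda(\alpha,\kappa)=\kappa\ln\frac\kappa\alpha-\kappa+\alpha,\qquad \alpha_2=\frac2D,$$
and let $\alpha_1$ be the unique root of $\Lambda(\alpha,\alpha_2)=1$ in $(0,\alpha_2)$. The function
$$J(\alpha)=\begin{cases}1,&0\le\alpha\le\alpha_1,\\ \Lambda(\alpha,\alpha_2),&\alpha_1\le\alpha\le\alpha_2,\\ 0,&\alpha_2\le\alpha\le\infty\end{cases}$$
is continuous and non-increasing.

**Theorem 1.** *Assume (3). If $\Delta\ge1$ and $\Delta/(r\ln r)\to\alpha\in[0,\infty]$, then*
$$m^*(\Delta)=\frac{r^{1+J(\alpha)+o(1)}}{\lambda}.$$
*The estimator (4) attains this exponent with a suitable choice of rule and parameters.*

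For example, if answers are binary and wrong with probability $0.2$, then $\alpha_1\approx0.82$ and $\alpha_2\approx2.40$. In general the ratio $t=\alpha_1/\alpha_2$ solves $t-1-\ln t=D/2$, so it tends to $1$ as the channel becomes weak.

## 3 Lower Bounds

In this section we construct hard distributions and bound the information that the answers carry about them.

### 3.1 Hard Distributions

Fix $\xi\in\{-1,0,1\}^r$ with $\lfloor r/2\rfloor$ entries equal to $1$ and as many equal to $-1$. Let $g\le d$, $\rho\in[0,1]$ and $\sigma\in\{\pm1\}^g$, where $\sigma$ is padded with zeros to lie in $\mathbb R^d$. Draw $x$ uniformly from $\pm e_1,\dots,\pm e_g$, and set
$$\Pr(y=a\mid x)=\frac{1+\rho\,\xi_a\,\sigma^\top x}{r}.\tag{5}$$
This law is balanced, and the law of $x$ does not depend on $\sigma$. Column $a$ of $B$ is $\rho\xi_a\sigma/(rg)$, so
$$M_s=\frac{\rho^2\|\xi\|^2}{r^2(1+\lambda g)^2}\,\sigma\sigma^\top.\tag{6}$$
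Learning the metric therefore means learning $\sigma$. Given the features, the labels are independent, and no label has probability above $(1+\rho)/r$.

### 3.2 Information in the Answers

The main ingredient of Theorem 1 is the following bound for arbitrary graphs.

**Theorem 2.** *Let $H$ be a graph with $m$ edges whose vertices have independent labels with $\Pr(y_u=a)\le1/q$ for all $u,a$. Let $\mathbb P$ be the law of the answers on $H$, and let $\mathbb Q=P_0^{\otimes m}$. Then $\mathrm{KL}(\mathbb P\|\mathbb Q)\le Lm/q$. If $H$ has maximum degree at most $\alpha q\ln q$ for a fixed $\alpha>0$, then*
$$\mathrm{KL}(\mathbb P\|\mathbb Q)\le m\,q^{-1-J(\alpha)+o(1)}\qquad(q\to\infty),$$
*where the $o(1)$ depends only on $\alpha,P_0,P_1$.*

The proof first averages out the answers between non-mates. This replaces $H$ by its subgraph of mate pairs, whose typical degrees are logarithmic. Vertices with nearly $\alpha_2\ln q$ or more mates among their neighbors are rare, and their frequency gives the Poisson rate. The rest of the graph contributes only $q^{-2+o(1)}$ per edge of $H$.

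Adaptivity leaves both extreme exponents unchanged.

**Theorem 3.** *Assume (3), and let $r$ be large.*

*(a) For every $\Delta$, $m^*_{\rm ad}(\Delta)\ge c\,r/\lambda$, with an absolute constant $c>0$.*

*(b) If $\Delta\le r^{1-\gamma}$ for a fixed $\gamma\in(0,1)$, then $m^*_{\rm ad}(\Delta)\ge c\,r^2/\lambda$, with $c=c(\gamma,h,P_0,P_1)>0$.*

The obstruction also applies to clustering itself. Take $r$ even, $g=d$ and $\rho=1$ in (5). The clusters then form two groups, and the features determine the group exactly, since $\xi_y=\sigma^\top x$. The ideal metric separates the groups perfectly, and $d$ chosen class labels would suffice to learn the split.

**Corollary 4.** *Let $r\to\infty$ be even and $r\le d\le r^h$. Suppose that for every $\sigma$, with probability at least $2/3$, a procedure outputs a two-way split of the feature space that agrees with these groups on 51% of the population, up to exchanging the sides. If it is non-adaptive with load at most $\alpha r\ln r$, its budget is at least $d\,r^{1+J(2\alpha)-o(1)}$. If it is adaptive with load at most $r^{1-\gamma}$, its budget is $\Omega(dr^2)$.*

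## 4 Related Work and Discussion

The target $M_s$ and the plan of filtering before regression come from [14], which builds on [13]. Batches of objects were used as crowd tasks in [8]. The experiments in [14] compare regression with and without denoising, but that paper gives no lower bound. Classification from noisy similar and dissimilar pairs is studied in [6].

The constant $2/D$ is familiar from planted problems. Hajek, Wu and Xu [9] show that one hidden community of size $k$ in a complete graph on $b$ vertices becomes weakly recoverable at $kD\approx2\ln(b/k)$. Mazumdar and Saha [10] extract heavy subgraphs of logarithmic size in order to cluster with noisy queries. Our dense rule uses both ideas. Recovery with many clusters is studied in [3, 4, 5]. For large $q$, the sufficient condition of Banks et al. [3] for sparse block models corresponds to degree $2q\ln q/D$, and their necessary condition has the $\chi^2$-divergence in place of $D$. These works concern the labels of the observed vertices. Learning a metric needs only enough same-cluster pairs, which is why it gains below the recovery threshold.

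For arbitrary graphs, the closest tools are the information-percolation bounds of Abbe and Boix [1] and Polyanskiy and Wu [11]. The latter note that their bound for many communities loses a logarithmic factor. Theorem 2 treats fixed channels, and there it gives both the constant at the scale $q\ln q$ and the exponent below it. Its conditioning and trimming are in the spirit of truncated second moment arguments [2], and the product over connected sets is a standard polymer bound [7]. Yu and Liu [15] also prove minimax bounds for a population quantity observed through noisy equality judgments, with a fixed number of classes and no features.

Several restrictions remain. The results are asymptotic in $r$ and do not give the dependence on polynomially small $\varepsilon$. They do not cover unequal cluster sizes, or errors shared between pairs, such as those produced by keyword annotations. The dense rule scans $r^{O(\ln r)}$ sets, and we do not claim a polynomial-time version. Finally, we do not determine the adaptive exponent for loads between $r^{1-o(1)}$ and $\alpha_2r\ln r$.

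## References

[1] E. Abbe and E. Boix. An information-percolation bound for spin synchronization on general graphs. arXiv:1806.03227, 2018.

[2] E. Arias-Castro and N. Verzelen. Community detection in dense random networks. *Annals of Statistics*, 2014.

[3] J. Banks, C. Moore, J. Neeman, and P. Netrapalli. Information-theoretic thresholds for community detection in sparse networks. In *COLT*, 2016.

[4] Y. Chen and J. Xu. Statistical-computational tradeoffs in planted problems and submatrix localization with a growing number of clusters and submatrices. *JMLR*, 2016.

[5] B. Chin, E. Mossel, Y. Sohn, and A. S. Wein. Stochastic block models with many communities and the Kesten–Stigum bound. arXiv:2503.03047, 2025.

[6] S. Dan, H. Bao, and M. Sugiyama. Learning from noisy similar and dissimilar data. arXiv:2002.00995, 2020.

[7] S. Friedli and Y. Velenik. *Statistical Mechanics of Lattice Systems*. Cambridge University Press, 2017.

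[8] R. Gomes, P. Welinder, A. Krause, and P. Perona. Crowdclustering. In *NIPS*, 2011.

[9] B. Hajek, Y. Wu, and J. Xu. Information limits for recovering a hidden community. *IEEE Transactions on Information Theory*, 2017.

[10] A. Mazumdar and B. Saha. Clustering with noisy queries. In *NIPS*, 2017.

[11] Y. Polyanskiy and Y. Wu. Application of information-percolation method to reconstruction problems on graphs. arXiv:1806.04195, 2018.

[12] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 2012.

[13] J. Yi, R. Jin, A. K. Jain, and S. Jain. Crowdclustering with sparse pairwise labels: A matrix completion approach. In *AAAI Workshop on Human Computation*, 2012.

[14] J. Yi, R. Jin, A. K. Jain, S. Jain, and T. Yang. Semi-crowdsourced clustering: Generalizing crowd labeling by robust distance metric learning. In *NIPS*, 2012.

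[15] X. Yu and J. Liu. Rarity determines minimax rates of semantic entropy from weak pairwise judgments with a known channel. arXiv:2610.17971, 2026.

## Supplementary Material

### A Proof of the Upper Bound in Theorem 1

Let $\nu$ be the expected number of sets selected in one batch.

**Lemma 5.** *For the dense rule and large $r$, we have $\nu\ge r^{1-\Lambda(\alpha',\kappa)-o(1)}$ and $w\ge r\nu/2$.*

*Proof.* By Stirling's formula, a given cluster has exactly $k$ members in the batch with probability
$$\binom bk r^{-k}(1-1/r)^{b-k}=r^{-\Lambda(\alpha',\kappa)+o(1)}.$$
On this event, the sum of $\ell_{uv}$ over its pairs has $\binom k2$ independent bounded terms of mean $D$. Since $\binom k2D/(k\ln b)\to\kappa D/2>1$, the cluster is dense with probability $1-o(1)$. Every dense set meets a selected set, and a selected set meets at most $k$ clusters. Summing over the $r$ clusters gives the bound on $\nu$.

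Since $\mathrm E_{P_0}e^\ell=1$, Markov's inequality shows that a $k$-set with distinct labels is dense with probability at most $b^{-k}$. The expected number of such dense sets is at most $1/k!$. This is smaller than every fixed power of $r$, hence at most $\nu/2$.

Every other selected set contains at least two ordered pairs of mates. Counting ordered pairs inside selected sets gives
$$b(b-1)f_1/r\ge\nu,\qquad b(b-1)(1-1/r)f_0\le k^2\nu.$$
Thus $w\ge(r-2k^2)\nu\ge r\nu/2$. ∎

We use the matrix Bernstein inequality [12]. If $X_i$ are independent, centered, symmetric $d\times d$ matrices with $\|X_i\|\le R_0$ and $\|\sum_i\mathrm EX_i^2\|\le V$, then
$$\Pr\Big(\Big\|\sum_iX_i\Big\|\ge t\Big)\le2d\exp\Big(-\frac{t^2}{2V+2R_0t/3}\Big).\tag{7}$$

**Lemma 6.** *Assume (3), $T\le r^{O(1)}$ and $T\nu\ge1/\lambda$. For either rule, with probability $1-o(1)$,*
$$\|\widehat K-K\|=O\Big(\frac{\ln^4r}{w}\sqrt{\frac{\nu}{T\lambda}}\Big).$$

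*Proof.* Given $(y_u,y_v)$, the indicator $F_{uv}$ is independent of $(z_u,z_v)$. Hence $\mathrm EY=b(b-1)f_0\bar z\bar z^\top+wK$, and $\widehat K-K=(\overline Y-\mathrm EY)/w$.

Let $U=\sum_uz_uz_u^\top$, summed over one batch, and put $R=(\ln r)^2/\lambda$. By (1) and (3), $\|\mathrm EU\|\le b=O(\ln r)/\lambda$. Applying (7) with $R_0=1/\lambda$ and $V=b/\lambda$ gives
$$\Pr(\|U\|>R)\le e^{-\Omega(\ln^2r)}.\tag{8}$$

Write $Y=Y_+-Y_-$, where $S$ ranges over the selected sets and
$$Y_+=\sum_S\Big(\sum_{u\in S}z_u\Big)\Big(\sum_{u\in S}z_u\Big)^\top,\qquad Y_-=\sum_S\sum_{u\in S}z_uz_u^\top.$$
Cauchy–Schwarz and disjointness give $0\preceq Y_+\preceq kY_-\preceq kU$. By symmetry of the labels, the event that $u$ is selected is independent of $y_u$. Given $y_u$, it is also independent of $z_u$. Therefore $\mathrm EY_-=k\nu\,\mathrm E[zz^\top]\preceq k\nu I$.

Put $Y'=Y\mathbf 1\{\|U\|\le R\}$, so that $\|Y'\|\le kR$. When $\|U\|\le R$,
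$$Y^2\preceq2Y_+^2+2Y_-^2\preceq2kRY_++2RY_-\preceq4k^2RY_-.$$
Thus $\mathrm E(Y')^2\preceq4k^3R\nu I$. By (7), with probability $1-o(1)$, the sum over the batches satisfies
$$\Big\|\sum_{i=1}^T(Y_i'-\mathrm EY')\Big\|=O\big(\sqrt{Tk^3R\nu\ln r}+kR\ln r\big)=O\big(\ln^4r\,\sqrt{T\nu/\lambda}\big).$$
By (8), all $Y_i$ equal $Y_i'$ with probability $1-o(1)$. Since always $\|Y\|\le kb/\lambda$, (8) also gives $T\|\mathrm EY-\mathrm EY'\|=o(1)$. Dividing by $Tw$ finishes the proof. ∎

By (1), requirement (2) follows from $\|\widehat K-K\|\le\varepsilon/r$.

For the raw rule, $w$ and $\nu$ lie between positive constants. Lemma 6 shows that $T=\lceil r^2\ln^9r/(\varepsilon^2\lambda)\rceil$ suffices. Hence $m^*(\Delta)\le r^{2+o(1)}/\lambda$ for all $\Delta\ge1$.

If $\alpha>0$, use the dense rule with $\alpha'<\min(\alpha,\alpha_2)$. Its load is at most $\Delta$ for large $r$. Lemmas 5 and 6 show that $T=\lceil\ln^9r/(\varepsilon^2\lambda\nu)\rceil$ suffices. Since $\nu\le b/k\le r\le1/\lambda$, rounding costs at most a factor of two. The budget is at most
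$$Tb^2=\frac{r^{2+o(1)}}{\lambda\nu}\le\frac{r^{1+\Lambda(\alpha',\kappa)+o(1)}}{\lambda}.\tag{9}$$
Let $\alpha'\uparrow\min(\alpha,\alpha_2)$ and $\kappa\downarrow\alpha_2$, and take the better of the two rules. ∎

### B Proof of Theorem 2

**Removing the non-mate pairs.** Identify graphs with their edge sets. Let $y'$ be an independent copy of the labels, and for $G\subseteq H$ define
$$\Phi(G)=\mathrm E_{y'}\exp\Big(\sum_{uv\in G}\ell_{uv}\mathbf 1\{y'_u=y'_v\}\Big).$$
Then $d\mathbb P/d\mathbb Q=\Phi(H)$. Let $H_+$ consist of the edges joining mates under the true labels $y$, so that $\mathrm E|H_+|\le m/q$.

Condition on $y$ and on the answers on $H_+$. The other answers are independent with law $P_0$, and each has $\mathrm Ee^{\ell_{uv}}=1$. The conditional mean of $\Phi(H)$ is therefore $\Phi(H_+)$. By Jensen's inequality,
$$\mathrm{KL}(\mathbb P\|\mathbb Q)=\mathrm E\ln\Phi(H)\le\mathrm E\ln\Phi(H_+).\tag{10}$$
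Deleting an edge changes $\ln\Phi$ by at most $L$, and $\Phi(\emptyset)=1$. This proves the bound $Lm/q$, which also settles the case $\alpha\ge\alpha_2$.

**Removing the vertices with many mates.** Now fix $\alpha<\kappa<\alpha_2$ and put $k=\kappa\ln q$. Let $G$ consist of the edges of $H_+$ whose endpoints both have degree at most $k$ in $H_+$. This graph depends only on $y$.

Fix an edge $uv\in H$ and condition on $y_u$. The event $y_v=y_u$ has probability at most $1/q$. It is independent of the number $X$ of other neighbors of $u$ with label $y_u$. The variable $X$ is a sum of independent indicators with mean at most $\alpha\ln q$, so
$$\Pr(X>k-1)\le(\kappa/\alpha)^{1-k}\,\mathrm E(\kappa/\alpha)^X\le(\kappa/\alpha)^{1-k}q^{\kappa-\alpha}=\frac\kappa\alpha\,q^{-\Lambda(\alpha,\kappa)}.$$
Summing over both endpoints of every edge gives
$$\mathrm E\ln\Phi(H_+)\le\mathrm E\ln\Phi(G)+\frac{2L\kappa}{\alpha}\,m\,q^{-1-\Lambda(\alpha,\kappa)}.\tag{11}$$

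**Bounding the remainder.** Let $\mathcal S$ be the family of vertex sets of size at least two that induce a connected subgraph of $G$. Let $\ell(S)$ be the sum of $\ell_{uv}$ over the edges of $G$ inside $S$.

For a given $y'$, keep the edges of $G$ with $y'_u=y'_v$, and let $S_1,\dots,S_j$ be the components with more than one vertex. Since $y'$ is constant on each $S_i$, the exponent in $\Phi(G)$ equals $\sum_i\ell(S_i)$. A given disjoint family arises with probability at most $\prod_iq^{1-|S_i|}$. Summing over families and then dropping disjointness, we obtain
$$\ln\Phi(G)\le\sum_{S\in\mathcal S}\ln\big(1+q^{1-|S|}e^{\ell(S)}\big).\tag{12}$$
At most $k^{2s}$ members of $\mathcal S$ of size $s$ contain a given vertex, because each is traced by a walk around a spanning tree.

Let $\psi(t)=\ln\mathrm E_{P_1}e^{t\ell}$, which is positive for $t>0$. We have $\psi(t)/t\to D$ as $t\downarrow0$, and $\kappa D/2<1$. So we can fix $t\in(0,1)$ with
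$$2\beta:=t-\kappa\psi(t)/2>0.$$
Put $s_0=\lceil2/\beta\rceil$.

Given $y$, the answers on $G$ are independent with law $P_1$, and a set $S$ of size $s$ contains at most $ks/2$ edges. We use $\ln(1+\theta)\le\theta^t/t$, which follows from $(1+\theta)^t\le1+\theta^t$. The term of $S$ in (12) thus has conditional mean at most
$$t^{-1}q^{t(1-s)}e^{\psi(t)ks/2}=t^{-1}q^{t-2\beta s}.$$
For $s\ge s_0$ this is at most $t^{-1}q^{-1-\beta s}$. The sets of these sizes through one vertex contribute at most $(tq)^{-1}\sum_{s\ge1}(k^2q^{-\beta})^s=O(1/q)$.

For $2\le s<s_0$, each term is at most $e^{Ls_0^2}/q$, and at most $s_0k^{2s_0}$ such sets contain a given vertex. Finally, $G$ has at most $2|H_+|$ non-isolated vertices. Therefore
$$\mathrm E\ln\Phi(G)\le m\,q^{-2}(\ln q)^{O(1)}.$$
Together with (10) and (11), this gives
$$\mathrm{KL}(\mathbb P\|\mathbb Q)\le m\,q^{-1-\min\{1,\Lambda(\alpha,\kappa)\}+o(1)}.$$
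Let $\kappa\uparrow\alpha_2$. ∎

### C Proof of the Lower Bound in Theorem 1

Under (5), let $\mathbb P_\sigma$ be the law of the answers given the features and the private randomness. We use a form of Fano's inequality.

**Lemma 7.** *Suppose that, for every value of the features and the private randomness, some law $\mathbb Q$ not depending on $\sigma$ satisfies $\mathrm{KL}(\mathbb P_\sigma\|\mathbb Q)\le\mathcal I$ for all $\sigma$. Suppose the procedure outputs $v$ with $\|v\|\le1$, and that $|v^\top\sigma|\ge\tau\sqrt g$ with probability at least $1/2$ for every $\sigma$. Then $\mathcal I\ge\tau^2g/4-2$.*

*Proof.* Draw $\sigma$ uniformly. Compare the true experiment with the one whose answers are drawn from $\mathbb Q$. Their divergence is at most $\mathcal I$. In the second experiment $v$ is independent of $\sigma$, so Hoeffding's inequality bounds the success probability by $p=2e^{-\tau^2g/2}$. Data processing applied to the success event gives $\mathcal I\ge\frac12\ln(1/p)-\ln2$. ∎

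Take $g=\lfloor1/\lambda\rfloor$ and $\rho=8\sqrt\varepsilon$. In (6) we have $\|\xi\|^2\ge r/2$ and $1/2\le\lambda g\le1$, so
$$\|M_s\|\ge\frac{\rho^2}{16r\lambda}=\frac{4\varepsilon}{r\lambda}.$$
Let $v$ maximize $v^\top\widehat Mv$ over unit vectors. Under (2), $v^\top M_sv\ge\|M_s\|/2$, which means $(v^\top\sigma)^2\ge g/2$. By Lemma 7, every successful procedure, adaptive or not, has
$$\mathcal I\ge g/8-2.\tag{13}$$

For a non-adaptive procedure, the graph is fixed once the features and the randomness are fixed. Apply Theorem 2 with $q=r/(1+\rho)=(1-o(1))r$. If $\alpha<\alpha'<\infty$, then $\Delta\le\alpha'q\ln q$ for large $r$, and (13) gives $m\ge r^{1+J(\alpha')-o(1)}/\lambda$. Let $\alpha'\downarrow\alpha$. For $\alpha=\infty$, use the bound $Lm/q$. ∎

Comparing this lower bound with (9) shows that the dense rule has $\nu\le r^{1-J(\alpha')+o(1)}$. The expected fraction of objects that it keeps is therefore $k\nu/b\le r^{-J(\alpha')+o(1)}$, as stated in the introduction.

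### D Proof of Theorem 3

Consider (5) with any $\rho\le1$, and fix the features and the private randomness. The procedure is then a finite decision tree. By adding pairs of fresh objects, we may assume that it asks exactly $m$ pairs.

**Part (a).** Partition the labels into *classes*, each containing one label with $\xi_a=1$ and one with $\xi_a=-1$. If $r$ is odd, the remaining label forms its own class. The law of an object's class does not depend on $\sigma$ or $\rho$, and each class has probability at most $2/r$. Say that an object is *hit* when it is first paired with an object of its own class.

Let $\mathbb Q$ be the law of the answers when $\rho=0$. Enlarge the record by revealing all classes at the start, and revealing an object's label when it is hit, just before the answer. The procedure does not use this extra information.

The classes have the same law in both experiments, and so does each answer given the preceding record. Each revealed label contributes at most $\ln2$ to the divergence, since it is uniform within its class when $\rho=0$. By the chain rule and data processing,
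$$\mathrm{KL}(\mathbb P_\sigma\|\mathbb Q)\le\ln2\cdot\mathrm E[\text{number of hit objects}].$$

To bound this expectation, draw in advance one answer from $P_0$ and one from $P_1$ for every pair. Fix these draws and all labels except $y_u$. Run the procedure as if $u$ had no mates, and let $j$ be the number of partners that $u$ receives. The true run agrees with this run until $u$ is hit. Hence $\Pr(u\text{ is hit})\le\min(1,2j/r)$.

Let $i=\min(j,\lceil r/4\rceil)$. With probability at least $1/2$, none of the first $i-1$ partners is in the class of $u$, and then $\deg(u)\ge i$. It follows that
$$\Pr(u\text{ is hit})\le4i/r\le8\,\mathrm E\deg(u)/r.$$
Averaging and summing over $u$ gives $\mathrm{KL}(\mathbb P_\sigma\|\mathbb Q)\le16m/r$. Now apply (13).

**Part (b).** Take $\mathbb Q=P_0^{\otimes m}$. We show that
$$\mathrm{KL}(\mathbb P_\sigma\|\mathbb Q)=O(m/r^2)\qquad\text{whenever }m\le r^{h+2}.\tag{14}$$
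This suffices by (13), because $r^2/\lambda\le r^{h+2}$.

Put $k=\lceil(h+5)/\gamma\rceil$ and $\pi=2e^{4Lk}/r$. Let $\mathcal F_t$ denote the first $t$ answers and $H_t$ the graph of the first $t$ pairs. Given $\mathcal F_t$, the law of the labels is their product prior, reweighted by
$$\exp\Big(\sum_{uv\in H_t}\ell_{uv}\mathbf 1\{y_u=y_v\}\Big).$$
Condition further on all labels except $y_v$. If no label occurs more than $2k$ times among the neighbors of $v$, the weights of the possible values of $y_v$ lie in $[e^{-2Lk},e^{2Lk}]$. Each value then has conditional probability at most $\pi$.

Let $\mathcal G_t$ be the event that no object has more than $k$ neighbors in $H_t$ with a common label. For every set $S$ with $2\le|S|\le k$, we claim that
$$\Pr(\mathcal G_t\text{ holds and }y\text{ is constant on }S\mid\mathcal F_t)\le\pi^{|S|-1}.\tag{15}$$
Indeed, condition on the labels outside $S$. If $\mathcal G_t$ is still possible, no object has more than $k$ neighbors outside $S$ with a common label. The bound $\pi$ then applies to each $v\in S$, whatever the other labels in $S$ are. By averaging, it also applies when only some of them are given. Exposing the labels in $S$ one at a time proves (15).

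If $\mathcal G_m$ fails, consider the first time $t$ at which some object has $k$ neighbors with a common label. At that time $\mathcal G_t$ holds, and the object is an endpoint of the $t$-th pair. A union bound over $t$, the two endpoints and the $k$-sets of their neighbors gives
$$\Pr(\mathcal G_m^c)\le2m\Delta^k\pi^{k-1}=O(r^{h+3-\gamma k})=O(r^{-2}).$$

Let $p_t$ be the probability, given $\mathcal F_t$, that the next pair consists of mates. By (15), $p_t\le\pi+\Pr(\mathcal G_t^c\mid\mathcal F_t)$. Hence
$$\mathrm Ep_t^2\le2\pi^2+2\Pr(\mathcal G_m^c)=O(r^{-2}).$$
The next answer has law $p_tP_1+(1-p_t)P_0$. Since KL divergence is at most $\chi^2$-divergence, its divergence from $P_0$ is at most $p_t^2\chi^2(P_1\|P_0)$. The chain rule gives (14). ∎

### E Proof of Corollary 4

Write the output split as a function $f$ with values $\pm1$, and set $v=\sqrt d\,\mathrm E_x[f(x)x]$. Each coordinate of $v$ has absolute value at most $d^{-1/2}$, so $\|v\|\le1$. Agreement on 51% of the population gives $|v^\top\sigma|\ge0.02\sqrt d$. Lemma 7 then requires $\mathcal I=\Omega(d)$.

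In the non-adaptive case, apply Theorem 2 with $q=r/2$. The load is at most $(2\alpha+o(1))q\ln q$, and continuity of $J$ gives the claim. In the adaptive case, apply (14), noting that $dr^2\le r^{h+2}$. ∎
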